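# On Eliminating Subcycles without a Depot: One Gomory-Hu Tree Separates All Crossing Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine the strongest relaxation of the lower cycle polytope that follows from the fact behind the subcycle elimination constraints: a cycle crosses at least twice every cut that splits its vertex set. We call the inequalities obtained from this fact crossing inequalities. We prove that, given nonnegativity and the degree equations, all of them are implied by two known families, the cut and the tree inequalities. Moreover, a vector on an $n$-vertex graph satisfies all of them if and only if it satisfies at most $n$ inequalities read from any one of its Gomory-Hu trees. With a depot, the resulting closure adds nothing to the subcycle elimination constraints. Without a depot, those constraints admit points that violate a tree inequality by a factor $n/6$. The Padberg-Rinaldi shrinking rules remain safe for the closure.

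We also prove that the closure equals the lower cycle polytope exactly when the graph has no prism minor. This follows from a min-max formula for loopless Eulerian multigraphs with no prism minor: the least number of cycles in a decomposition, where two parallel edges count as a cycle, is the number of edges minus half the weight of a Gomory-Hu tree.

## 1 Introduction

Many routing problems ask for one simple cycle that need not visit every vertex. Some of them, such as the Orienteering Problem, prescribe a depot. Others, such as the weighted girth problem and the Generalized Travelling Salesperson Problem, do not. In both cases, Branch-and-Cut algorithms enforce connectivity through the Subcycle Elimination Constraints (SECs), see Bauer (1997) and Fischetti et al. (1997).

Kobeaga et al. (2021) extended to these problems the shrinking rules and two exact SEC separation algorithms of the Travelling Salesperson Problem (TSP). Their Extended Padberg-Grötschel algorithm builds a whole Gomory-Hu tree, and then compares the weight of each arc with two vertex values.

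A SEC is valid for a single reason: a cycle with vertices on both sides of a cut crosses it at least twice. The same reason justifies many other inequalities, with any number of cuts and vertices and with arbitrary real multipliers. This suggests the following question. *What is the strongest relaxation that this reason gives, and how much more than one Gomory-Hu tree is needed to separate over it?* We show that nothing more is needed.

The two families that appear in the answer are known. The cut inequalities describe the cone generated by the cycles (Seymour, 1979), see also Coullard and Pulleyblank (1989). The tree inequalities belong to the literature on the circuit polytope, see Bauer (1997) and the cardinality constrained version in Bauer et al. (2002). By a theorem of Hu (1974), a most violated tree inequality is given by a Gomory-Hu tree. What is new here, as far as we know, is that these two families imply all the others.

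It is also natural to ask when this relaxation is exact. Borne et al. (2015) described the cycle polytope of series-parallel graphs, and Baïou and Mahjoub (2002) treated prescribed vertices in the same class. For the graphical TSP, exactness of the cut relaxation is characterized by three excluded minors, one of which is the prism (Fonlupt and Naddef, 1992; see also Conforti et al., 2016). The integer counterpart of our question is the decomposition of an Eulerian multigraph into the fewest cycles, which is NP-hard (Péroche, 1984). Heinrich and Krumke (2017) solved it for treewidth two and degrees at most four, and Heinrich et al. (2020) reduced it to the 2.5-connected components.

We obtain three results. The first is the description of the closure, in every graph (Theorem 3.5). The second is an exact separation algorithm, together with safe shrinking rules (Theorem 4.1). The third is that the closure is exact, and that a Gomory-Hu tree gives the least number of cycles in every decomposition problem on the graph, precisely when there is no prism minor (Theorem 5.5). This class contains the series-parallel graphs, with no bound on the degrees. Throughout, we consider inequalities that are also valid for the zero vector, so the reference polytope is the lower cycle polytope. We report no computational experiments.

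Section 2 defines the polytopes, and Section 3 describes the closure. Section 4 deals with separation and shrinking. Section 5 characterizes the graphs for which the closure is exact, and Section 6 concludes.

## 2 The Cycle Polytope and its Crossing Closure

Let $G=(V,E)$ be a simple undirected graph with $n\ge 3$ vertices. As in Kobeaga et al. (2021), $(Q:W)$ is the set of edges between $Q$ and $W$, $\delta(Q)=(Q:V-Q)$, $E(Q)=(Q:Q)$, and $x(F)=\sum_{e\in F}x_e$. Every vector $(y,x)\in\mathbb R^{V}\times\mathbb R^E$ in this paper satisfies
$$x\ge 0,\qquad x(\delta(v))=2y_v\quad (v\in V).$$
Hence $y$ is determined by $x$, and $y(V)=x(E)$. We write $x$ for $(y,x)$, and $\chi^F$ for the characteristic vector of $F\subseteq E$. We put $x_{[u,v]}=0$ if $[u,v]\notin E$. For $X,Y\subseteq V$ we use the standard relations
$$x(\delta(X))+x(\delta(Y))\ge x(\delta(X\cap Y))+x(\delta(X\cup Y)),\tag{1}$$
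$$x(\delta(X))+x(\delta(Y))= x(\delta(X-Y))+x(\delta(Y-X))+2x(X\cap Y:V-(X\cup Y)).\tag{2}$$

Cycles of $G$ are simple and have at least three edges. The cycle polytope $P^G_C$ is their convex hull, and the lower cycle polytope is $L^G_C=\operatorname{conv}(P^G_C\cup\{0\})$. The polytope $P^G_A$ is defined by the bounds $y_v\le 1$ and the logical constraints $x_e\le y_v$ for $e\in\delta(v)$. The polytope $P^G_{SEC}$ is obtained by adding the SECs
$$y_v+y_w-\tfrac12x(\delta(Q))\le 1,\qquad v\in Q,\ w\notin Q .$$
Those in which $Q$ or $V-Q$ has at most two vertices already hold on $P^G_A$.

We say that $Q$ *splits* $U$ if $U\cap Q$ and $U-Q$ are both nonempty.

**Definition 2.1.** Let $\pi\in\mathbb R^V$, $\beta\ge0$, and $z_Q\ge 0$ for $Q\subseteq V$. The inequality
$$\sum_{v\in V}\pi_vy_v-\frac12\sum_{Q\subseteq V}z_Q\,x(\delta(Q))\le\beta\tag{3}$$
is a *crossing inequality* if
$$\pi(U)-\sum_{Q\text{ splits }U}z_Q\le\beta\qquad\text{for every }U\subseteq V\text{ with }|U|\ge3.\tag{4}$$
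The *crossing closure* $P^G_X$ is the set of vectors that satisfy all crossing inequalities.

Thus, crossing inequalities are those whose validity for $L_C^G$ can be proved knowing only the vertex set $U$ of a cycle, and that the cycle crosses at least twice each cut that splits $U$. The bounds $y_v\le1$ and the SECs are examples. We need two more.

The *cut inequalities* are
$$2x_e\le x(\delta(Q)),\qquad e=[u,v]\in\delta(Q).\tag{5}$$
They can be written as $y_u+y_v-\frac12x(\delta(\{u,v\}))-\frac12x(\delta(Q))\le0$. If $|U|\ge3$ and $U$ contains $u$ or $v$, then $\{u,v\}$ splits $U$. If it contains both, $Q$ splits $U$ as well. So (4) holds. The case $Q=\{v\}$ gives the logical constraints, and therefore
$$L^G_C\subseteq P^G_X\subseteq P^G_{SEC}\subseteq P^G_A .$$

Let $T$ be a tree with vertex set $V$, identified with its set of edges, which need not belong to $E$. For $a\in T$, let $Q_a$ be one of the two components of $T-a$. For $e\in E$, let $P_e\subseteq T$ be the path joining the ends of $e$. Note that $e\in\delta(Q_a)$ if and only if $a\in P_e$. The *tree inequality* of $T$ is
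$$\ell_T(x):=y(V)-\frac12\sum_{a\in T}x(\delta(Q_a))=\frac12\sum_{e\in E}(2-|P_e|)\,x_e\le1.\tag{6}$$
The set $Q_a$ splits $U$ exactly when $a$ lies in the smallest subtree $T_U$ containing $U$. This subtree has at least $|U|-1$ edges, so (6) is a crossing inequality.

Let $\lambda(u,v)$ be the value of a minimum $(u,v)$-cut for the capacities $x$. The cut inequalities say that $2x_{[u,v]}\le\lambda(u,v)$ for all $u\neq v$. A *Gomory-Hu tree* of $x$ is a tree $T$ such that $\delta(Q_a)$ is a minimum $(p,q)$-cut for every $a=[p,q]\in T$. Gomory and Hu (1961) proved that such a tree can be built with $n-1$ minimum cut computations, and that $\lambda(u,v)$ is the least value of $x(\delta(Q_a))$ on the tree path from $u$ to $v$.

Consequently, for $\theta>0$, the relation "$u=v$ or $\lambda(u,v)\ge\theta$" is an equivalence. We call its classes the $\theta$-*classes* and denote their number by $\kappa(\theta)$. Exactly $n-\kappa(\theta)$ edges of $T$ have $x(\delta(Q_a))\ge\theta$. Hence the number
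$$\varphi(x):=\ell_T(x)=x(E)-\frac12\int_0^\infty\big(n-\kappa(\theta)\big)\,d\theta\tag{7}$$
is the same for all Gomory-Hu trees $T$ of $x$.

## 3 Description of the Crossing Closure

In this section, we show that a vector satisfying the cut inequalities behaves, with respect to vertex values and cuts, like a combination of cycles of total weight $\varphi(x)$. We first build a polymatroid from the Gomory-Hu tree, and then extract the vertex sets from it.

Fix $x$ and a Gomory-Hu tree $T$ of $x$, and put $w_a=\frac12x(\delta(Q_a))$ for $a\in T$. For $Q\subseteq V$, let $B_Q$ be the set of edges of $T$ with at least one end in $Q$, and let $B_v=B_{\{v\}}$. For $B\subseteq T$ define
$$\psi(B)=x(\{e\in E:P_e\cap B\ne\emptyset\})-w(B).$$
In particular, $\psi(\emptyset)=0$ and $\psi(T)=\varphi(x)$.

**Lemma 3.1.** The following hold:

1. $\psi(B)\ge\frac12x(\delta(W))$ for every $B\subseteq T$ and every component $W$ of $T-B$.
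2. $\psi(B_v)=y_v$ for every $v\in V$.
3. $\psi(B_Q)+\psi(B_{V-Q})-\varphi(x)\le\frac12x(\delta(Q))$ for every $Q\subseteq V$.

*Proof.* Let $W=W_0,W_1,\dots,W_k$ be the components of $T-B$. The path $P_e$ meets $B$ exactly when $e$ joins two different components, so
$$\psi(B)=\frac12\sum_{j=0}^kx(\delta(W_j))-w(B).$$
For $j\ge1$, let $b_j$ be the first edge of $B$ on the tree path from $W_j$ to $W_0$. Then $B=\{b_1,\dots,b_k\}$. The set $W_j$ contains exactly one end of $b_j$. Since $T$ is a Gomory-Hu tree, $x(\delta(W_j))\ge2w_{b_j}$, which proves item 1. If $B=B_v$ and $W_0=\{v\}$, then $W_j$ is a component of $T-b_j$. All these inequalities are then equalities, which proves item 2.

For item 3, let $D=B_Q\cap B_{V-Q}$ be the set of tree edges with exactly one end in $Q$, and let $k_e=|P_e\cap D|$. We have
$$w(B_Q)+w(B_{V-Q})=w(T)+w(D),\qquad w(D)=\frac12\sum_{e\in E}k_ex_e .$$
Every $P_e$ meets $B_Q$ or $B_{V-Q}$, and it meets both exactly when $k_e\ge1$. Therefore
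$$\psi(B_Q)+\psi(B_{V-Q})-\varphi(x)=\sum_{e:\,k_e\ge1}\Big(1-\frac{k_e}2\Big)x_e .$$
Only the edges with $k_e=1$ contribute positively, and they belong to $\delta(Q)$. ∎

From now on, suppose that $x$ satisfies the cut inequalities given by the tree:
$$2x_a\le x(\delta(Q_a))\qquad\text{for all }a\in T\cap E.\tag{8}$$
Equivalently, $\sigma_a:=w_a-x_a\ge0$ for all $a\in T$. Let $K=E-T$ be the set of *chords*, and let $K(B)=\{e\in K:P_e\cap B\neq\emptyset\}$. Then $\psi(B)=x(K(B))-\sigma(B)$. For $F\subseteq K$ define
$$r(F)=\min_{B\subseteq T}\ \big\{x(F\cup K(B))-\sigma(B)\big\}.$$

**Lemma 3.2.** The function $r$ is nondecreasing and submodular. Moreover, $r(\emptyset)=0$, $r(K)=\varphi(x)$, $r(K(B_v))=y_v$ for every $v\in V$, and $r(K(B))\le\psi(B)$ for every $B\subseteq T$.

*Proof.* Monotonicity is clear. Let $B$ and $B'$ attain the minimum for $F$ and $F'$, and put $X=F\cup K(B)$ and $X'=F'\cup K(B')$. Then
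$$(F\cup F')\cup K(B\cup B')=X\cup X',\qquad (F\cap F')\cup K(B\cap B')\subseteq X\cap X'.$$
Using $B\cup B'$ for $F\cup F'$ and $B\cap B'$ for $F\cap F'$, we get $r(F\cup F')+r(F\cap F')\le r(F)+r(F')$.

Since $\sigma\ge0$, we have $x(K(B)\cup K(B'))-\sigma(B')\ge\psi(B\cup B')$, with equality when $B'\supseteq B$. Hence
$$r(K(B))=\min_{B'\supseteq B}\psi(B')\le\psi(B).$$
For $B=\emptyset$ the minimum is $0$, by item 1 of Lemma 3.1. For $B=T$ it is $\varphi(x)$, and $K(T)=K$. Finally, $\{v\}$ is a component of $T-B'$ whenever $B'\supseteq B_v$. So items 1 and 2 of Lemma 3.1 give $r(K(B_v))=y_v$. ∎

The next lemma is a polymatroid version of the classical reduction of a matroid to a partition matroid along a chain of flats, a rank-preserving weak map in the sense of Lucas (1975).

**Lemma 3.3.** Let $r$ be a nondecreasing submodular function on the subsets of a finite set $K$, with $r(\emptyset)=0$. There are a disjoint union $\Omega$ of intervals, of total length $r(K)$, and finite unions of intervals $A(F)\subseteq\Omega$ for $F\subseteq K$, such that:

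1. $A(F)$ has length $r(F)$.
2. $A(F)\subseteq A(F')$ whenever $F\subseteq F'$.
3. Every point of $\Omega$ lies in $A(\{e\})$ for some $e\in K$.

*Proof.* Write $K=\{e_1,\dots,e_m\}$ and $Z_i=\{e_1,\dots,e_i\}$, and put
$$\rho_i(F)=r(Z_i\cup F)-r(Z_{i-1}\cup F)\ge0 .$$
This quantity is nonincreasing in $F$, it vanishes when $e_i\in F$, and $\sum_i\rho_i(F)=r(K)-r(F)$. The sets
$$\Omega=\bigcup_{i}\ \{i\}\times[0,\rho_i(\emptyset)),\qquad A(F)=\bigcup_i\ \{i\}\times[\rho_i(F),\rho_i(\emptyset))$$
have the three properties. ∎

**Theorem 3.4.** Let $T$ be a Gomory-Hu tree of $x$, and suppose that (8) holds. Then there are weights $\alpha_U\ge0$, indexed by the sets $U\subseteq V$ with $|U|\ge3$, such that for all $v\in V$ and $Q\subseteq V$,
$$\sum_U\alpha_U=\varphi(x),\qquad\sum_{U\ni v}\alpha_U=y_v,\qquad\sum_{U\text{ split by }Q}\alpha_U\le\tfrac12x(\delta(Q)).$$

*Proof.* Apply Lemma 3.3 to the function of Lemma 3.2. For $\omega\in\Omega$ put
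$$U(\omega)=\{v\in V:\omega\in A(K(B_v))\},$$
and let $\alpha_U$ be the length of $\{\omega:U(\omega)=U\}$.

Each $\omega$ lies in $A(\{e\})$ for some chord $e$. The path $P_e$ has at least three vertices, and each such vertex $v$ satisfies $e\in K(B_v)$. Hence $|U(\omega)|\ge3$. The two equations follow from $r(K)=\varphi(x)$ and $r(K(B_v))=y_v$.

If $U(\omega)$ meets $Q$, then $\omega\in A(K(B_Q))$. So the sets that meet $Q$ have total weight at most $r(K(B_Q))\le\psi(B_Q)$. The same holds for $V-Q$. Every $U(\omega)$ meets $Q$ or $V-Q$, so the sets that meet both have weight at most $\psi(B_Q)+\psi(B_{V-Q})-\varphi(x)$. Item 3 of Lemma 3.1 completes the proof. ∎

**Theorem 3.5.** For every graph $G$, the closure $P^G_X$ is the polytope defined by the cut inequalities (5) and the tree inequalities (6). More precisely, let $T$ be any Gomory-Hu tree of $x$.

1. If (8) holds, then the left-hand side of every crossing inequality (3) is at most $\beta\,\varphi(x)$. In particular, $x$ satisfies all the cut inequalities, and $y_v\le\varphi(x)$ for every $v$.
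2. $x\in P^G_X$ if and only if (8) holds and $\ell_T(x)\le1$.

*Proof.* By Theorem 3.4, $z\ge0$ and (4), the left-hand side of (3) is at most
$$\sum_U\alpha_U\Big(\pi(U)-\sum_{Q\text{ splits }U}z_Q\Big)\le\beta\sum_U\alpha_U=\beta\,\varphi(x).$$
This proves item 1 and, as $\beta\ge0$, the sufficiency in item 2. Necessity holds because (5) and (6) are crossing inequalities. The first statement follows from item 2. ∎

The theorem shows that, when there is a depot, the SECs already exhaust the crossing argument.

**Corollary 3.6.** If $x\in P^G_{SEC}$ and $y_d=1$ for some vertex $d$, then $x\in P^G_X$.

*Proof.* The SECs with $w=d$ give $\lambda(v,d)=2y_v$ for all $v\ne d$. So the star with centre $d$ is a Gomory-Hu tree. For this tree, (8) consists of logical constraints, and $\ell_T(x)=y_d=1$. ∎

Without a depot the situation is different. Let $G$ be complete, with $n=3k\ge9$, and let $0<\varepsilon\le\frac12$. Take the tour $v_1,\dots,v_n$ with weight $1-2\varepsilon$, and add the $k$ triangles $\{v_{3i-2},v_{3i-1},v_{3i}\}$ with weight $\varepsilon$ each. Every vertex has value $1-\varepsilon$ and every cut has value at least $2-4\varepsilon$. So the vector belongs to $P^G_{SEC}$, and it satisfies (5) because it is a nonnegative combination of cycles. However, the path $T=v_1,\dots,v_n$ gives
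$$\ell_T(x)=1+(k-2)\varepsilon .$$
Thus, violations occur arbitrarily close to a tour, and for $\varepsilon=\frac12$ the left-hand side is $n/6$.

Theorem 3.4 also identifies costs for which the closure is exact in a complete graph.

**Corollary 3.7.** Let $G$ be complete and fix a cyclic order of $V$. Let the edge costs be a nonnegative combination of the vectors $\chi^{\delta(Q)}$, where $Q$ ranges over the intervals of this order, and let the vertex costs be arbitrary. Then the minimum cost over $P^G_X$ equals the minimum cost over $L^G_C$.

*Proof.* Given $x\in P_X^G$, replace each set $U$ of Theorem 3.4 by the cycle that visits $U$ in the fixed order. This cycle crosses an interval cut twice if the interval splits $U$, and not at all otherwise. We obtain a point of $L_C^G$ with the same vertex values and no larger value on any interval cut. ∎

## 4 Exact Separation and Safe Shrinking

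### 4.1 An Exact Separation Algorithm

Theorem 3.5 gives the following exact separation algorithm for $P^G_X$.

1. Build a Gomory-Hu tree $T$ of $x$.
2. For every $a\in T\cap E$ with $2x_a>x(\delta(Q_a))$, return the corresponding cut inequality.
3. If $\ell_T(x)>1$, return the tree inequality of $T$.
4. If nothing has been returned, conclude that $x\in P^G_X$.

Step 1 is the main step of the Extended Padberg-Grötschel algorithm. Given the tree weights, the remaining tests need $O(n)$ arithmetic operations. The whole closure is therefore separated with the minimum cut computations that this algorithm spends on the SECs alone. If Step 2 finds nothing, then by item 1 of Theorem 3.5 the inequality of Step 3 has the largest left-hand side among all crossing inequalities with $\beta=1$.

### 4.2 Safe Shrinking Rules for the Crossing Closure

For $S\subset V$, let $x[S]$ be the vector on the graph $G[S]$ obtained by shrinking $S$ into a vertex $s$, with $x[S]([s,v])=x(S:v)$. We say that $S$ is *safe for the closure* if $x\notin P^G_X$ implies $x[S]\notin P^{G[S]}_X$. The rules C1, C2 and C3, which Kobeaga et al. (2021) adapted from Padberg and Rinaldi (1990), are safe for the cycle polytope. This does not by itself make them safe for a relaxation, so we prove it, for sets of any size.

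**Theorem 4.1.** Let $S\subset V$, $t\in V-S$ and $c>0$ be such that:

1. $y_v=c$ for all $v\in S$.
2. $x(E(S))=c\,(|S|-1)$.
3. $x(t:S)=c$.
4. $x(\delta(Q))\ge2c$ for every nonempty $Q\subseteq S$.

If $x[S]$ satisfies the cut inequalities, then so does $x$, and $\varphi(x)=\varphi(x[S])$. In particular, $S$ is safe for the closure.

*Proof.* Hypotheses 1 and 2 give $x(\delta(S))=2c$. By (1) and hypothesis 4,
$$x(\delta(Q\cup S))\le x(\delta(Q))\qquad\text{whenever }Q\cap S\ne\emptyset .$$
Denote by $\lambda'$ the minimum cut values of $x[S]$. It follows that $\lambda(p,q)=\lambda'(p,q)$ and $\lambda(u,q)=\lambda'(s,q)$ for $p,q\notin S$ and $u\in S$.

Next, let $Q$ separate two vertices $u,v\in S$. Taking the complement if necessary, suppose that $t\notin Q$. The cut inequality of $x[S]$ for the edge $[s,t]$ gives $x(\delta(Q\cup S))\ge2c$. Hence $\lambda(u,v)=2c$.

We can now check the cut inequalities of $x$. For edges outside $S$ they are inherited from $x[S]$. For $u\in S$ and $q\notin S$, we have $2x_{[u,q]}\le 2x(S:q)\le\lambda'(s,q)=\lambda(u,q)$. For $u,v\in S$, hypothesis 4 with $Q=\{u,v\}$ gives $x_{[u,v]}\le c=\frac12\lambda(u,v)$.

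For $\theta\le2c$, the set $S$ lies in one $\theta$-class, so shrinking decreases $n-\kappa(\theta)$ by $|S|-1$. For $\theta>2c$, the vertex $s$ and the vertices of $S$ are singleton classes, so $n-\kappa(\theta)$ does not change. Shrinking decreases $x(E)$ by $c\,(|S|-1)$, and (7) gives $\varphi(x)=\varphi(x[S])$. Safety follows from Theorem 3.5. ∎

If $|S|\le3$ and the edges inside $S$ satisfy the logical constraints, then hypothesis 4 follows from hypotheses 1 and 2. Thus, the rules C1, C2 and C3 are safe for the closure. As usual, safety is an implication in one direction only: a cut inequality violated by $x[S]$ at the vertex $s$ has to be checked again in $G$.

By contrast, the SEC specific rule S1 is not safe for the closure. This rule shrinks $\{u,v\}$ when $x_{[u,v]}=y_u=y_v$ and some other vertex has at least this value. Join two triangles with edge values $\frac14$ by a bridge of value $\frac12$, and add a disjoint triangle with edge values $\frac12$. The bridge violates (5), and rule S1 shrinks it. The shrunk vector is a convex combination of three triangles.

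## 5 Graphs for which the Crossing Closure is Exact

The *prism* consists of two disjoint triangles joined by a perfect matching. Since it is cubic, a graph has a prism minor if and only if it contains a subdivision of the prism.

We call $x$ *even* if $x$ and $y$ are integer. An even vector is the multiplicity vector of a loopless multigraph with even degrees, and all its cuts have even value. A *digon* is a vector $2\chi^e$, and a *circuit* is a cycle or a digon. Let $\mu(x)$ be the least number of circuits whose sum is the even vector $x$.

The argument given for (6) shows that a circuit $C$ with vertex set $U$ satisfies $\ell_T(C)\le1$. Equality holds only if $T_U$ has vertex set $U$ and $C$ crosses $\delta(Q_a)$ exactly twice for each edge $a$ of $T_U$. In particular,
$$\mu(x)\ge\varphi(x).\tag{9}$$
We prove the reverse inequality, in the absence of a prism minor, by induction. The first lemma is the base case. Its proof follows the classical analysis of fractional matchings (Balinski, 1965).

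**Lemma 5.1.** Suppose that $G$ has no two vertex-disjoint cycles. Then $P^G_A=L^G_C$. Moreover, every even vector that satisfies the logical constraints is a sum of $\max_vy_v$ cycles.

*Proof.* An integer point of $P_A^G$ is a disjoint union of cycles, so it is a cycle or zero. Suppose that $x$ is an extreme point of $P_A^G$ for which $F=\{e:0<x_e<1\}$ is nonempty. Let $V(F)$ be the set of ends of edges of $F$. We regard the tight constraints at $v\in V(F)$ as equations in the variables of $F$. There are three cases.

- An edge of value $1$ meets $v$. Then $y_v=1$, and the only equation is $x(F\cap\delta(v))=1$.
- No edge of value $1$ meets $v$, and $y_v=1$. Then the only equation is $x(F\cap\delta(v))=2$.
- We have $y_v<1$. A tight constraint has the form $x_e-x((F\cap\delta(v))-e)=0$. If two of them are tight, then only two edges of $F$ meet $v$, and the two equations coincide up to sign.

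In all cases, $v$ meets at least two edges of $F$ and gives at most one equation. Its coefficients are $\pm1$, and its right-hand side $b_v$ has the parity of the number of edges of value $1$ at $v$.

Since $x$ is extreme, these equations determine $x$ on $F$. So their number is at least $|F|$ and at most $|V(F)|\le|F|$. Hence $F$ is a disjoint union of cycles, and thus a single cycle, with one equation at each vertex. Solving the equations around it gives $x_e=\pm x_e+m$ for an edge $e\in F$, where $m$ is an integer with $m\equiv\sum_vb_v\pmod 2$. The solution is unique, so the sign is negative and $x_e=m/2$. A vertex outside $V(F)$ meets zero or two edges of value $1$, so $\sum_vb_v$ is even. Then $x_e$ is an integer, a contradiction.

For the second statement, let $k=\max_vy_v\ge1$. Write $x/k\in P^G_A=L^G_C$ as a convex combination, and let $C$ be a cycle with positive coefficient. Every constraint of $P_A^G$ that is tight at $x/k$ is tight at $\chi^C$. So $C$ lies in the support of $x$, it visits every $v$ with $y_v=k$, and it uses $e\in\delta(v)$ whenever it visits $v$ and $x_e=y_v$. By integrality, $x-\chi^C$ is an even vector that satisfies the logical constraints and has maximum vertex value $k-1$. We conclude by induction. ∎

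In particular, $P^G_A=L^G_C$ whenever $n\le5$. This corrects a remark in Section 3 of Kobeaga et al. (2021), according to which the equality already fails for four vertices. Their shrinking rules do not depend on that remark.

The next two lemmas control the digons.

**Lemma 5.2.** Let $x$ be even, and let $T$ be a Gomory-Hu tree of $x$. If $a\in T\cap E$ violates (8), then $x'=x-2\chi^a$ is even and $\varphi(x')=\varphi(x)-1$.

*Proof.* Let $a=[u,v]$. As $x(\delta(Q_a))$ is even, $x_a\le x(\delta(Q_a))\le 2x_a-2$. Hence $x_a\ge2$ and $2x'_a\ge x'(\delta(Q_a))$. Since $\ell_T(x')=\ell_T(x)-1$, it suffices to show that $T$ is a Gomory-Hu tree of $x'$.

All $(u,v)$-cuts decrease by $2$, so $\delta(Q_a)$ remains minimum. Let $b=[p,q]$ be another edge of $T$. The cut $\delta(Q_b)$ does not contain $a$, and the cuts that do not contain $a$ keep their values. It remains to consider a $(p,q)$-cut $\delta(Y)$ that contains $a$.

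Let $X$ be the component of $T-a$ containing $p$ and $q$. We may suppose that $u\in X\cap Y$ and $v\notin X\cup Y$. By (2),
$$x'(\delta(X-Y))\le x'(\delta(Y))+x'(\delta(X))-2x'_a\le x'(\delta(Y)).$$
The cut $\delta(X-Y)$ separates $p$ from $q$ and does not contain $a$. Therefore $x'(\delta(Y))\ge x'(\delta(Q_b))$. ∎

**Lemma 5.3.** Let $x$ be even, with $\mu(x)=\varphi(x)$. Then $x$ is a sum of $\varphi(x)$ circuits among which, for every edge $e=[u,v]$, exactly $\max\{0,\,x_e-\frac12\lambda(u,v)\}$ are digons on $e$.

*Proof.* Choose a decomposition into $\varphi(x)$ circuits with the fewest digons. Suppose that it has $g$ digons on $e$, and write $\lambda=\lambda(u,v)$. Each of the $x_e-2g$ cycles through $e$ uses another edge of a minimum $(u,v)$-cut. So $x_e-2g\le\lambda-x_e$, that is, $g\ge x_e-\lambda/2$.

Suppose that $g\ge1$ and $g>x_e-\lambda/2$, and let $T$ be a Gomory-Hu tree of $x$. Every circuit $C$ of the decomposition satisfies $\ell_T(C)=1$. For a digon on $e$, this means that $e\in T$. Each cycle through $e$ then uses exactly one other edge of $\delta(Q_e)$. These other edges have total value $\lambda-x_e>x_e-2g$. Hence some circuit $C$ of the decomposition crosses $\delta(Q_e)$ without using $e$.

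If $U$ is the vertex set of $C$, then $e$ is an edge of $T_U$, and so $u,v\in U$. Thus $C$ is a cycle formed by two $(u,v)$-paths, each with at least two edges. Closing each path with $e$, we replace $C$ and one digon by two cycles. This contradicts the choice of the decomposition. ∎

We now patch decompositions along two vertices. Suppose that $x$ is even, that $V=V_1\cup V_2$ with $V_1\cap V_2=\{p,q\}$, and that no edge of the support joins $V_1-V_2$ to $V_2-V_1$. Let $E_i=E(V_i)-\{[p,q]\}$, let $f_i$ be the minimum $(p,q)$-cut value in $(V_i,E_i)$, and let $h=x_{[p,q]}$. Then
$$\lambda:=\lambda(p,q)=f_1+f_2+h .$$
Define the vector $x^i$ on $V_i$ to be equal to $x$ on $E_i$, and to $\lambda-f_i$ on $[p,q]$.

**Lemma 5.4.** The vectors $x^1$ and $x^2$ are even, and their support graphs are minors of the support graph of $x$. If $\mu(x^i)=\varphi(x^i)$ for $i=1,2$, then $\mu(x)=\varphi(x)$.

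*Proof.* The vertices of $V_i-\{p,q\}$ have even degree, so all $(p,q)$-cuts of $(V_i,E_i)$ have the parity of $f_i$. As $\lambda$ is even, $x^i$ is even. If $\lambda-f_i>0$, the support of $x$ contains a $(p,q)$-path avoiding $E_i$, which can be contracted to the edge $[p,q]$. This proves the first statement.

We claim that
$$\varphi(x)=\varphi(x^1)+\varphi(x^2)-\lambda/2.\tag{10}$$
The cheapest extension to $V$ of a cut of $(V_i,E_i)$ costs an additional $\lambda-f_i$ if the cut separates $p$ from $q$, and nothing otherwise. So $x$ and $x^i$ have the same minimum cut values between vertices of $V_i$.

Moreover, a $\theta$-class that meets both $V_1$ and $V_2$ contains $p$ or $q$. Otherwise, it contains vertices $u\in V_1-V_2$ and $v\in V_2-V_1$, and there are sets $X,Y\ni u$ with $p\notin X$, $q\notin Y$ and cut values less than $\theta$. Both sets contain $v$. The set $Z=X\cap Y$ avoids $p$ and $q$, so
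$$x(\delta(Z))=x(\delta(Z\cap V_1))+x(\delta(Z\cap V_2))\ge2\lambda(u,v)\ge2\theta,$$
which contradicts (1).

Hence, if $\kappa_i(\theta)$ counts the $\theta$-classes of $x^i$, then $\kappa(\theta)$ equals $\kappa_1(\theta)+\kappa_2(\theta)-1$ for $\theta\le\lambda$, and $\kappa_1(\theta)+\kappa_2(\theta)-2$ for $\theta>\lambda$. So the integral in (7) for $x$ is the sum of the integrals for $x^1$ and $x^2$, minus $\lambda$. The total edge values of $x^1$ and $x^2$ add up to $x(E)+\lambda$. This proves (10).

Next, decompose $x^i$ as in Lemma 5.3. The edge $[p,q]$ is used by $g_i$ digons and $m_i$ cycles, where
$$g_i=\max\{0,\lambda/2-f_i\},\qquad m_i=\lambda-f_i-2g_i=\min\{f_i,\lambda-f_i\}.$$
Discard these digons and delete $[p,q]$ from these cycles. The part of $x$ not covered by the remaining circuits consists of $m_1$ $(p,q)$-paths in $E_1$, $m_2$ such paths in $E_2$, and $h$ copies of $[p,q]$. We have
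$$m_1=\min\{f_1,f_2+h\}\le\min\{f_2,f_1+h\}+h=m_2+h,$$
and similarly $m_2\le m_1+h$. Also, $m_1+m_2+h\equiv\lambda\equiv0\pmod2$.

Pair paths in $E_1$ with paths in $E_2$ as long as possible. Pair the surplus paths with copies of $[p,q]$, and the remaining copies with each other. Every pair is a circuit. The total number of circuits is
$$\sum_{i=1}^2\big(\varphi(x^i)-g_i-m_i\big)+\frac{m_1+m_2+h}2=\varphi(x^1)+\varphi(x^2)-\sum_{i=1}^2\frac{\lambda-f_i}2+\frac h2 .$$
By (10), this is $\varphi(x)$. ∎

**Theorem 5.5.** The following statements are equivalent:

1. $G$ has no prism minor.
2. $\mu(x)=\varphi(x)$ for every even vector $x$ on $G$.
3. $P^G_X=L^G_C$, that is, the cut and the tree inequalities describe the lower cycle polytope of $G$.

*Proof.* *Statement 1 implies statement 2.* We prove that $\mu(x)\le\varphi(x)$ for every even vector whose support graph has no prism minor. We use induction on the number of vertices and then on $x(E)$. The case $x=0$ is trivial.

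Suppose first that the support contains two vertex-disjoint cycles. Three disjoint paths between them would give a prism minor. By Menger's theorem, at most two vertices meet all the paths between the cycles. Each cycle has a vertex outside this separator. Keeping these two vertices outside, we can enlarge the separator to exactly two vertices $p,q$. We are then in the setting of Lemma 5.4 with $|V_1|,|V_2|<n$, and we conclude by induction.

Otherwise, let $T$ be a Gomory-Hu tree of $x$. If (8) fails, remove a digon by Lemma 5.2 and apply induction. If (8) holds, then by Theorem 3.5 the logical constraints hold and $\max_vy_v\le\varphi(x)$. Lemma 5.1, applied to the support graph, gives $\mu(x)\le\varphi(x)$.

*Statement 2 implies statement 3.* By Theorem 3.5, $P^G_X$ is a rational polytope. Let $x$ be one of its extreme points, and choose a positive integer $M$ such that $Mx$ is even. Then $Mx$ is a sum of $M\varphi(x)\le M$ circuits. Since the cut inequalities hold, Lemma 5.3 allows us to choose them with no digons. Hence $x\in L^G_C$.

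*Statement 3 implies statement 1.* Suppose that $G$ contains a subdivision of the prism. Give value $1$ to the edges of the three subdivided matching edges, $\frac12$ to the edges of the two subdivided triangles, and $0$ to the rest. The resulting vector $x$ belongs to $P^G_A$. In the prism itself every cut has value at least $2$, so the same holds in $G$ for every cut that separates two branch vertices.

Fix a branch vertex $d$, which has $y_d=1$, and let $v\in Q\subseteq V-\{d\}$ with $y_v>0$. If $Q$ contains a branch vertex, then $x(\delta(Q))\ge2$. Otherwise, $\delta(Q)$ contains two edges of the subdivided edge through $v$. In both cases $x(\delta(Q))\ge2y_v$. Hence $x\in P^G_{SEC}$, and $x\in P_X^G$ by Corollary 3.6.

If $x$ belonged to $L^G_C$, every cycle in its convex combination would lie in the support and use all the edges of value $1$. Such a cycle would cross exactly three times a cut separating the two subdivided triangles, which is impossible. ∎

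In the language of multigraphs, statement 2 reads as follows.

**Corollary 5.6.** Let $H$ be a loopless multigraph with even degrees and no prism minor, and let $T$ be a Gomory-Hu tree of $H$. Counting two parallel edges as a cycle, the least number of cycles into which $H$ decomposes is
$$|E(H)|-\frac12\sum_{a\in T}|\delta_H(Q_a)| .$$

Thus, this number is computed with $n-1$ minimum cuts for all such multigraphs. These include the series-parallel multigraphs of arbitrary degrees, and those whose underlying graph is a wheel, $K_5$ or $K_{3,m}$.

## 6 Conclusions and Future Work

We have determined all that the argument behind the SECs can prove about the lower cycle polytope. With a depot it gives only the constraints already in use. Without a depot it gives the cut and the tree inequalities, which are separated together with one Gomory-Hu tree and are compatible with the rules C1, C2 and C3. The closure is exact precisely in the graphs with no prism minor, where the same tree also gives the size of a minimum cycle decomposition.

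Three directions remain open. The first is computational: tree inequalities can be dense, and their effect in Branch-and-Cut for problems without a depot has to be measured. The second is to allow $\beta<0$ in Definition 2.1, which would be needed to approximate $P^G_C$ itself. The third is to restrict the sets $U$ in (4) by side constraints, such as the clusters of the Generalized TSP, and to decide when the resulting closure can still be separated in polynomial time.
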